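# MINIMAX RATES FOR LEARNING SPARSE PORTFOLIOS UNDER DECISION REALIZABILITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning trains a forecast for the portfolio it induces. Its natural premise is *decision realizability*: some forecast in the model induces optimal decisions, although it may predict returns badly. We determine how fast sparse long-only tangency portfolios can be learned under this premise. We assume independent dates, conditionally Gaussian returns with known covariance, and optimal Sharpe ratios bounded above and away from zero. Regret is measured in mean conditional Sharpe ratio. For every finite policy class, one modulus characterizes the minimax regret, up to a logarithmic factor in the sample size $T$ and an additive term of order $1/T$ times that factor. We then study small, identifiable $d$-parameter corrections to a frozen forecast whose density is bounded above and below. When $2\le k<N$ of $N$ assets may be held and $T$ is large, the minimax regret has order $(d/T)^{3/4}$ for every fixed covariance. Neither standard approach attains this rate: exact end-to-end training has regret of order $(d/T)^{2/3}$, and least squares can be inconsistent. An optimal rule keeps the gains from reweighting assets and multiplies the gains from exchanging assets by $(d/T)^{1/4}$. The results are statistical and make no claim about running time.

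## 1 Introduction

A sparse tangency portfolio maximizes the Sharpe ratio (Markowitz, 1952; Sharpe, 1966) among long-only portfolios of at most $k$ out of $N$ assets:

$$\max_{w\in\mathcal W_k}\frac{a^\top w}{\sqrt{w^\top\Sigma w}},\qquad \mathcal W_k=\{w\ge0:\ \mathbf 1^\top w=1,\ \|w\|_0\le k\}.\tag{1}$$

The decision has two parts. *Selection* chooses the assets, and *allocation* chooses their weights.

The signal $a$ must be learned. Prediction-focused learning fits it to returns, while decision-focused learning fits it to portfolio performance (Elmachtoub & Grigas, 2022). Jeon et al. (2026) smooth the selection step so that both parts of the decision contribute to training. RA-STPO (Anonymous, 2026) takes the opposite course. Building on Yang et al. (2025), it learns a bounded correction to a frozen forecast, called the anchor, and differentiates only the allocation. Its authors identify the omitted selection gradient but do not determine what omitting it costs. We ask how much a learner should rely on each part, and what regret is then achievable.

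Existing theory treats discrete and smooth decisions separately. For finitely many actions or a polytope, maximizing in-sample performance is essentially minimax optimal when one knows only that the policy class contains the optimum (Kitagawa & Tetenov, 2018; Hu et al., 2022). Prediction-focused learning can do better when the forecast model itself is correct (Hu et al., 2022), and a related comparison holds for smooth decisions (Elmachtoub et al., 2023). We show that sparse portfolios behave differently. Correct decisions alone can permit a faster rate than in-sample maximization achieves, because the weights reveal where the selection should change.

The slow rate of in-sample maximization is an instance of cube-root behavior (Kim & Pollard, 1990). In threshold regression, a continuity restriction is similarly known to restore root-$T$ estimation of a boundary (Hidalgo et al., 2019). Our general bound uses tests between convex sets (Birgé, 1983; Goldenshluger et al., 2015) and a modulus in the spirit of Donoho & Liu (1991). Min–max estimation from pairwise comparisons also has precedents (Audibert & Catoni, 2011).

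Our contributions, all in the Gaussian model of Section 2.1, are as follows.

- We bound the minimax regret of every finite policy class from both sides by one modulus. The constants are universal, and the covariance and context distribution are arbitrary (Theorem 2.2).
- For small, identifiable corrections to a continuously distributed anchor, we prove that the large-sample minimax regret is of order $(d/T)^{3/4}$. We give a rule that attains it and adapts to easier markets. The upper bound extends, with a logarithmic factor, to Lipschitz networks without identifiability (Theorems 3.2 and 3.3).
- In the same identifiable model, exact end-to-end training is polynomially suboptimal and least squares can be inconsistent (Theorem 4.1). Ignoring selection gains is optimal when selection errors near a boundary are sufficiently cheap.

## 2 Learning Sparse Portfolios with Realizable Decisions

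### 2.1 The learning problem

We observe $T$ independent copies $(x_t,y_t)$ of a context $x$ and a return vector $y$. Given $x$, the return is Gaussian with unknown mean and known covariance $\Sigma\succ0$. In this section, $\Sigma$ may depend on $x$.

We multiply returns and signals by $\Sigma^{-1/2}$, so that

$$y=\mu(x)+\xi,\qquad \xi\mid x\sim\mathcal N(0,I).$$

Write $|\cdot|$ for the Euclidean norm. A portfolio $w\in\mathcal W_k$ is represented by the unit vector $u=\Sigma^{1/2}w/|\Sigma^{1/2}w|$, and $\mathcal U$ is the compact set of these vectors. Then $\langle\mu,u\rangle$ is the conditional Sharpe ratio and $\langle y,u\rangle$ is the realized return per unit of risk.

The *support* of $u$ always means the set of assets held by $w$. Let $b_i$ be column $i$ of $\Sigma^{1/2}$, and let $P_H$ project orthogonally onto the span of $\{b_i:i\in H\}$. The optimal value $S^*(a)=\max_{u\in\mathcal U}\langle a,u\rangle$ is 1-Lipschitz.

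A policy $\pi$ maps contexts to $\mathcal U$. Its regret is

$$R_\mu(\pi)=\mathbb E\big[S^*(\mu(x))-\langle\mu(x),\pi(x)\rangle\big].\tag{2}$$

Fix $s\in(0,1/5]$. The means that make $u$ optimal form the set

$$K(u)=\{a:\ |a|\le1,\ \langle a,u\rangle=S^*(a)\ge s\}.$$

For a policy class $\Pi$, let $\mathcal M(\Pi)$ contain every measurable $\mu$ for which some $\pi^*\in\Pi$ satisfies $\mu(x)\in K(\pi^*(x))$ for all $x$. This is decision realizability. It places no smoothness or parametric restriction on $\mu$.

For a class of means $\mathcal M$ and a fixed context distribution, the minimax regret is

$$\mathfrak R_T(\mathcal M)=\inf_{\widehat\pi}\ \sup_{\mu\in\mathcal M}\ \mathbb E\,R_\mu(\widehat\pi).$$

The infimum ranges over all learners, including those that return policies outside $\Pi$.

### 2.2 Implications of realizability

**Allocation errors have a guaranteed cost.** Portfolios with different assets can tie even when their returns differ greatly. An optimal portfolio cannot tie with a different allocation to the same assets.

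**Proposition 2.1.** *Let $u\in\mathcal U$ have support $H$, and let $a\in K(u)$.*

*(i) $P_Ha=S^*(a)u$. If the supports of $u$ and $u'\in\mathcal U$ together contain at most $k$ assets, then*

$$\langle a,u-u'\rangle\ge\tfrac s2|u-u'|^2,\qquad |u-u'|\le|a-a'|/s\quad\text{for all }a'\in K(u').\tag{3}$$

*(ii) $K(u)$ is compact and convex. For $t\in[0,1]$, the vector $\mu=(1-t)a+tu$ lies in $K(u)$ and satisfies $\langle\mu,u-v\rangle\ge\frac t2|u-v|^2$ for all $v\in\mathcal U$.*

**Two distances determine the regret.** Define

$$V(\pi,\pi')=\mathbb E|\pi(x)-\pi'(x)|^2,\qquad D(\pi,\pi')=\mathbb E\operatorname{dist}^2\big(K(\pi(x)),K(\pi'(x))\big).$$

The first measures the noise in a comparison of the two policies' returns. The second measures how different two markets must be if each policy is optimal in one of them. Put

$$\omega(\varepsilon)=\max\{V(\pi,\pi'):\ \pi,\pi'\in\Pi,\ D(\pi,\pi')\le\varepsilon\}.$$

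**Theorem 2.2 (Finite policy classes).** *There is a universal constant $C$ such that the following holds for every finite $\Pi$, every $1\le k\le N$, and every context distribution. With $\varepsilon_-=1/(4T)$ and $\varepsilon_+=C\log(2|\Pi|T)/T$,*

$$\frac1{16}\Big(\sqrt{\varepsilon_-\,\omega(\varepsilon_-)}-\varepsilon_-\Big)\ \le\ \mathfrak R_T(\mathcal M(\Pi))\ \le\ C\Big(\sqrt{\varepsilon_+\,\omega(\varepsilon_+)}+\varepsilon_+\Big).\tag{4}$$

If $k=N$, then (3) gives $\omega(\varepsilon)\le\varepsilon/s^2$, so the regret is $O(\log(2|\Pi|T)/(sT))$. If $k=1$, $\Sigma=I$, and $s\le N^{-1/2}$, every $K(u)$ contains $s\mathbf 1$. Then $D=0$, and every nontrivial class has regret at least of order $T^{-1/2}$. The next section finds a third rate between these two.

## 3 Proposed Method

We now consider corrections to a frozen anchor. The covariance is fixed and $2\le k<N$. From here on, positive constants $c,C,C_0$ depend only on $N,k,\Sigma,s$ and the constant $\kappa\ge1$ introduced below. Appendix A contains all proofs.

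### 3.1 Selection and allocation near an anchor

Let $u(a)$ be a fixed Borel choice of maximizer of $\langle a,\cdot\rangle$ over $\mathcal U$, and let $H(a)$ be its support. Define the distance to a change of support and the range of the anchor by

$$\varrho(a)=\inf\{|a'-a|:H(a')\ne H(a)\},\qquad \Omega=\{m:\ |m|\le1-s,\ S^*(m)\ge2s\}.$$

Call a random vector *$\kappa$-spread* if its density lies in $[1/\kappa,\kappa]$ on $\Omega$ and vanishes elsewhere.

**Lemma 3.1 (Geometry of the decision map).** *There are $\sigma_0\in(0,s/2]$ and a unit vector $n$, depending only on $\Sigma,k,s$, with the following property. Let $m$ be $\kappa$-spread, and fix $p,q$ with $|p|,|q|\le\sigma_0$. Write $a=m+p$, $a'=m+q$, and $\nu=|\langle n,p-q\rangle|$.*

*(i) $\Pr(\varrho(a)\le r)\le Cr$ for all $r\ge0$. In particular, $\Pr(H(a)\ne H(a'))\le C|p-q|$.*

*(ii) $\mathbb E\big[|u(a)-u(a')|^2\,\mathbf 1\{H(a)=H(a')\}\big]\ge c|p-q|^2$.*

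*(iii) With probability at least $c\nu$, both $|u(a)-u(a')|\ge c$ and $\min\{\varrho(a),\varrho(a')\}\ge\nu/4$.*

A small change of forecast therefore moves the weights slightly on many dates and exchanges assets on a few dates.

**Assumption 1 (Bounded corrections).** The context is $x=(m,z)$, and the anchor $m$ is $\kappa$-spread conditionally on the features $z$. The parameter set $\Theta$ is the unit ball of $\mathbb R^d$. The forecasts and policies are

$$a_\theta(x)=m+g_\theta(z),\qquad u_\theta(x)=u(a_\theta(x)),$$

where $|g_\theta(z)|\le\sigma_0$ and $|g_\theta(z)-g_{\theta'}(z)|\le\Lambda|\theta-\theta'|$ for some $\Lambda\ge1$.

This covers Lipschitz networks with bounded inputs and weights and a suitably scaled $\tanh$ output. It implies $a_\theta(x)\in K(u_\theta(x))$. Exact rates require a further condition.

**Assumption 2 (Identifiability and sample size).** For all $\theta,\theta'\in\Theta$ and all unit vectors $e$,

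$$\mathbb E|\langle e,g_\theta-g_{\theta'}\rangle|\ge|\theta-\theta'|/\kappa,\qquad \big(\mathbb E|g_\theta-g_{\theta'}|^3\big)^{1/3}\le\kappa|\theta-\theta'|.$$

Moreover, $T\ge C_0\,d\Lambda^2\log^8(3\Lambda T)$ for a sufficiently large $C_0$.

For example, a small multiple of $\tanh(z\theta)$ with a random sign matrix $z$ satisfies these inequalities with $\kappa$ independent of $d$ (Appendix A.7).

We also grade markets by the cost of a small forecast error. For $\beta\in[0,1]$, let $\mathcal M_\beta$ contain the means for which some $\theta^*\in\Theta$ satisfies, for all $x$ and $\theta$,

$$\mu(x)\in K(u_{\theta^*}(x)),\qquad \langle\mu(x),u_{\theta^*}(x)-u_\theta(x)\rangle\le\frac2s\,|g_\theta(z)-g_{\theta^*}(z)|^\beta.\tag{5}$$

These classes shrink as $\beta$ grows. At $\beta=0$, the second condition is vacuous, so $\mathcal M_0$ is plain decision realizability. The class $\mathcal M_1$ contains every realizable mean that is correct up to a date-dependent scale, $\mu(x)=\gamma(x)a_{\theta^*}(x)$ with $\gamma>0$. Indeed, $\gamma\le1/s$, and optimality of $u_\theta$ for $a_\theta$ gives

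$$\langle a_{\theta^*},u_{\theta^*}-u_\theta\rangle\le|g_\theta-g_{\theta^*}|\,|u_{\theta^*}-u_\theta|.\tag{6}$$

### 3.2 Damping the selection gains

We compare two parameters through their realized returns. A date receives weight one if the two portfolios hold the same assets, and weight $\lambda\in[0,1]$ otherwise:

$$\widehat\Gamma_\lambda(\theta,\theta')=\frac1T\sum_{t=1}^T\chi_t\,\langle y_t,u_{\theta'}(x_t)-u_\theta(x_t)\rangle,\qquad 
\chi_t=\begin{cases}1,&H(a_\theta(x_t))=H(a_{\theta'}(x_t)),\\ \lambda,&\text{otherwise.}\end{cases}\tag{7}$$

**Algorithm 1** Learning with damped selection gains

1. **Input:** data $(x_t,y_t)_{t\le T}$, corrections $g_\theta$, and damping factor $\lambda$.
2. For each $\theta$, let $M(\theta)=\sup_{\theta'\in\Theta}\widehat\Gamma_\lambda(\theta,\theta')$ be the largest advantage of a competitor.
3. Choose a measurable $\widehat\theta_\lambda$ with $M(\widehat\theta_\lambda)\le\inf_\theta M(\theta)+1/T$.
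4. **Output:** the policy $u_{\widehat\theta_\lambda}$.

Every portfolio evaluated is feasible for (1). At $\lambda=1$, the rule is *exact end-to-end training*: it maximizes the in-sample return per unit of risk, up to $1/T$. At $\lambda=0$, it gives no credit for exchanging assets, which is an idealized form of allocation-only training.

**Theorem 3.2 (Regret with damped selection).** *Under Assumption 1, let $\varepsilon=d\log(3\Lambda T)/T$. If Assumption 2 also holds, one may instead take $\varepsilon=d/T$. Put $\psi=\varepsilon+\lambda^{4/3}\varepsilon^{2/3}$. For all $\lambda,\beta\in[0,1]$,*

$$\sup_{\mu\in\mathcal M_\beta}\mathbb E\,R_\mu(u_{\widehat\theta_\lambda})\le C\min\big\{\psi/\lambda,\ \psi^{(1+\beta)/2}\big\}.\tag{8}$$

*If $\varepsilon\le1$, the choice $\lambda=\varepsilon^{1/4}$ gives regret at most $C\varepsilon^{\max\{3/4,(1+\beta)/2\}}$ for every $\beta$.*

### 3.3 Optimality

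**Theorem 3.3 (Minimax rate).** *Under Assumptions 1 and 2, for every $\beta\in[0,1]$,*

$$c\,(d/T)^{\max\{3/4,\,(1+\beta)/2\}}\ \le\ \mathfrak R_T(\mathcal M_\beta)\ \le\ C\,(d/T)^{\max\{3/4,\,(1+\beta)/2\}}.\tag{9}$$

*In particular, the minimax regret under plain decision realizability is of order $(d/T)^{3/4}$.*

The lower bound holds for every covariance and every correction class that satisfies the assumptions.

To interpret the exponent, write $\varepsilon=d/T$. Allocations locate the parameter to within $\varepsilon^{1/2}$, which leaves the selection in doubt on a fraction $\varepsilon^{1/2}$ of dates. On so few dates, a Sharpe ratio gap of $\varepsilon^{1/4}$ cannot be detected. The product of the fraction and the gap is $\varepsilon^{3/4}$.

## 4 Comparison with Standard Training Rules

**Theorem 4.1 (Both standard rules are suboptimal).** *Suppose Assumptions 1 and 2 hold.*

*(i) Exact end-to-end training has expected regret at least $c(d/T)^{2/3}$ in the correctly specified market $\mu=a_0$.*

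*(ii) Fix the correction class and a matrix $W\succ0$. Let $\widehat\theta$ minimize $\sum_t(y_t-a_\theta(x_t))^\top W(y_t-a_\theta(x_t))$ over $\Theta$. There is a mean $\mu=\gamma a_0\in\mathcal M_1$ with $\liminf_{T\to\infty}\mathbb E\,R_\mu(u_{\widehat\theta})>0$.*

End-to-end training loses because it adds the two kinds of evidence with equal weight. At distance $r$ from the optimum, exchanged assets contribute noise of order $\sqrt{r\varepsilon}$. This hides the allocation cost $r^2$ until $r$ reaches $\varepsilon^{1/3}$.

**Table 1:** Worst-case expected regret over $\mathcal M_\beta$ under Assumptions 1 and 2, with $\varepsilon=d/T$.

| Learner | $0\le\beta<1/2$ | $1/2\le\beta\le1$ |
|---|---|---|
| Least squares | does not vanish | does not vanish |
| Exact end-to-end, $\lambda=1$ | $\asymp\varepsilon^{2/3}$ | $\asymp\varepsilon^{2/3}$ |
| Allocation only, $\lambda=0$ | $\lesssim\varepsilon^{(1+\beta)/2}$ | $\asymp\varepsilon^{(1+\beta)/2}$ |
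| Damped, $\lambda=\varepsilon^{1/4}$ | $\asymp\varepsilon^{3/4}$ | $\asymp\varepsilon^{(1+\beta)/2}$ |
| Minimax | $\asymp\varepsilon^{3/4}$ | $\asymp\varepsilon^{(1+\beta)/2}$ |

For $\beta\ge1/2$, omitting selection gains is thus rate optimal, while including them at full weight is not. We have not shown that the allocation-only bound is tight for $\beta<1/2$.

## 5 Conclusion

In the anchored model with realizable decisions, sparse portfolio learning has its own minimax rate, $(d/T)^{3/4}$. Damping selection gains attains this rate. The same rule attains $d/T$ when the forecast is correct up to a date-dependent scale.

The analysis assumes known covariances and exact solutions of (1), and the constants in Sections 3 and 4 may grow quickly with $N$. It does not cover smoothed selection layers, or the greedy selector and minibatch Sharpe loss of RA-STPO. Computing Algorithm 1 efficiently remains open.

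## A Proofs

Write $\mathbb P_T$ for the sample average and $\mathbb P$ for expectation over one observation. We use two consequences of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) and a union bound. Consider $M$ functions, and put $\eta=(\log(2M)+t)/T$. Each of the following statements holds for all $M$ functions with probability at least $1-e^{-t}$.

If the functions take values in $[0,4]$, then, with a universal constant,

$$\tfrac12\mathbb Pf-C\eta\le\mathbb P_Tf\le2\,\mathbb Pf+C\eta.\tag{10}$$

If each has the form $f=\langle y,v(x)\rangle$ or $f=|y||v(x)|$ with $|v|\le b$, then

$$|(\mathbb P_T-\mathbb P)f|\le C\Big(\sqrt{\eta\,\mathbb E|v|^2}+b\eta\Big).\tag{11}$$

The moment condition for (11) follows from $\mathbb E[|y|^j\mid x]\le j!\,C^j$. Integrating over $t$ gives corresponding bounds on the $L^3$ norm of the maximum, with $\eta=\log(2M)/T$.

### A.1 Proof of Proposition 2.1

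*Proof.* The coefficients of $u$ on $\{b_i:i\in H\}$ are positive. Hence $u$ is a local maximizer of $\langle a,\cdot\rangle$ on the unit sphere of their span. This gives $P_Ha=S^*(a)u$, using only that $u$ is a maximizer.

If the two supports together contain at most $k$ assets, then $(u+tu')/|u+tu'|\in\mathcal U$ for $t\ge0$. Differentiating its value at $t=0$ gives $\langle a,u'\rangle\le S^*(a)\langle u,u'\rangle$. Since $1-\langle u,u'\rangle=|u-u'|^2/2$, the first inequality in (3) follows. Adding the same inequality for $(a',u')$ gives $s|u-u'|^2\le\langle a-a',u-u'\rangle$, which proves the second.

The set $K(u)$ is the intersection of the unit ball with the closed half-spaces $\langle a,u\rangle\ge s$ and $\langle a,u-v\rangle\ge0$ for $v\in\mathcal U$. It contains $u$. Finally, $\langle\mu,u-v\rangle\ge t\langle u,u-v\rangle=\frac t2|u-v|^2$. □

### A.2 Proof of Theorem 2.2

*Proof.* For each unordered pair of policies, choose measurably a closest pair of points $p(x)\in K(\pi(x))$ and $p'(x)\in K(\pi'(x))$.

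**Lower bound.** Write $\varepsilon=\varepsilon_-$, and take a pair with $D\le\varepsilon$ and $V=\omega(\varepsilon)$. We may assume $V>0$. Set

$$t=\min\{1,\sqrt{\varepsilon/V}\},\qquad \mu=(1-t)p+t\pi,\qquad \mu'=(1-t)p'+t\pi'.$$

By Proposition 2.1(ii), both means lie in $\mathcal M(\Pi)$, and every policy has $R_\mu+R_{\mu'}\ge tV/4$.

Also $\mathbb E|\mu-\mu'|^2\le2D+2t^2V\le4\varepsilon$. The two sample distributions therefore have Kullback–Leibler divergence at most $2T\varepsilon=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. One of the two expected regrets is thus at least $tV/16$. Finally, $tV=\min\{V,\sqrt{\varepsilon V}\}\ge\sqrt{\varepsilon V}-\varepsilon$.

**Upper bound.** Let $\ell=\log(2|\Pi|T)$, and let a subscript $t$ denote evaluation at $x_t$. Say that $\pi'$ *eliminates* $\pi$ if

$$\sum_t\Big\langle p'_t-p_t,\ y_t-\frac{p_t+p'_t}2\Big\rangle>\ell\qquad\text{or}\qquad\sum_t\langle\pi'_t-\pi_t,y_t\rangle>\sqrt{2\ell\sum_t|\pi'_t-\pi_t|^2}.$$

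Return a policy that is not eliminated, or an arbitrary policy if none survives.

Condition on the contexts. Both sums are Gaussian, with respective variances $Q=\sum_t|p'_t-p_t|^2$ and $Q'=\sum_t|\pi'_t-\pi_t|^2$. With probability at least $1-2/T$, for every pair containing $\pi^*$, they lie within $\sqrt{2\ell Q}$ and $\sqrt{2\ell Q'}$ of their means. Work on this event.

Suppose $\pi=\pi^*$. Since $p_t$ is the projection of $p'_t$ onto $K(\pi_t)$, we have $\langle p'_t-p_t,\mu_t-p_t\rangle\le0$. The first sum is therefore at most $-Q/2+\sqrt{2\ell Q}\le\ell$. The second has nonpositive mean. Hence $\pi^*$ survives.

Now let $\pi$ be a survivor and $\pi'=\pi^*$. By the symmetric projection inequality, the first sum has mean at least $Q/2$. Thus $Q/2-\sqrt{2\ell Q}\le\ell$, and $Q\le12\ell$. The second test gives $\sum_t\langle\mu_t,\pi^*_t-\pi_t\rangle\le2\sqrt{2\ell Q'}$.

Apply (10) to the squared set distances, squared portfolio distances, and pointwise regrets of all policies relative to $\pi^*$. Outside a further event of probability $1/T$,

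$$D(\pi,\pi^*)\le C\ell/T,\qquad R_\mu(\pi)\le C\sqrt{V(\pi,\pi^*)\,\ell/T}+C\ell/T.$$

Regret is at most two on the exceptional events, so (4) follows. □

### A.3 Proof of Lemma 3.1

*Proof.* **(i)** Let $\mathcal Z$ be the union of the zero sets of the nonzero quadratics $|P_Ha|^2-|P_{H'}a|^2$, over $H\ne H'$. Where $S^*>0$, we have $S^*(a)=|P_{H(a)}a|$. Off $\mathcal Z$, the numbers $|P_Ha|$ are distinct. Continuity then makes $H(\cdot)$ locally constant on $\{S^*>0\}\setminus\mathcal Z$.

We have $S^*(m+p)\ge3s/2$. If $\varrho(a)\le r$ with $0<r<s/2$, a segment of length at most $2r$ joins $a$ to a point with another support. This segment stays in $\{S^*>0\}$, so it meets $\mathcal Z$. Within the unit ball, the $2r$-neighborhood of the zero set of a fixed nonzero polynomial has volume $O(r)$ (Wongkew, 1993). The density bound proves the claim for these $r$. The case $r=0$ follows by a limit, and $r\ge s/2$ is trivial.

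**(ii)** For each set $F$ of $k$ assets, choose two nonparallel elements of $\mathcal U$ with support $F$. This is possible because $k\ge2$. Halve all these vectors to obtain points $v_1,v_2,\dots$ in the interior of $\Omega$.

At the signal $v_j$, the unique maximizer is $2v_j$. By compactness, maximizers at nearby signals are close to $2v_j$. Their supports contain the corresponding set $F$, and hence equal it. Near $v_j$, therefore, $u(a)=P_Fa/|P_Fa|$.

The derivative $J_j$ of this map at $v_j$ annihilates $h$ only if $P_Fh$ is parallel to $v_j$. If every $J_j$ annihilates $h$, then $P_Fh=0$ for all $F$, so $h=0$. Hence $\max_j|J_jh|\ge2c|h|$ for all $h$.

Choose $r_1>0$ so that each ball $B(v_j,2r_1)$ lies in $\Omega$, has constant support, and has derivative within $c$ of $J_j$ in operator norm. Require $\sigma_0\le r_1$. For the index $j$ maximizing $|J_j(p-q)|$, every $m\in B(v_j,r_1)$ gives equal supports and $|u(a)-u(a')|\ge c|p-q|$. This ball has probability bounded below.

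**(iii)** Choose a set $I$ of $k-1$ assets and two further assets $j,l$. This is possible because $k<N$. For $i\notin I$, let $q_i$ be the unit vector along $b_i-P_Ib_i$. Let $v$ be a combination of $\{b_i:i\in I\}$ with positive coefficients and $|v|=1/2$.

By linear independence, there is $\zeta$ with $|\zeta|\le1/10$ such that $\langle\zeta,b_i\rangle=0$ on $I\cup\{j,l\}$ and $\langle\zeta,b_i\rangle>0$ elsewhere. At the signal $v-\zeta$, the unique maximizer is $2v$. For nearby $a$, the support is therefore $I$ or $I\cup\{i\}$ for some $i$. In the latter case,

$$u(a)\propto P_Ia+\langle a,q_i\rangle q_i,\qquad S^*(a)^2=|P_Ia|^2+\langle a,q_i\rangle^2,\qquad\langle a,q_i\rangle>0.\tag{12}$$

The last condition forces $i\in\{j,l\}$, because $\langle v-\zeta,q_i\rangle<0$ for the other assets.

Put $a^\circ=v-\zeta+\alpha(q_j+q_l)$ for a small fixed $\alpha>0$. Then

$$\langle a^\circ,q_j\rangle=\langle a^\circ,q_l\rangle=\alpha(1+\langle q_j,q_l\rangle)>0.$$

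Near $a^\circ$, both candidates in (12) are feasible and beat the support $I$. They are distinct at $a^\circ$.

Let $n=(q_j-q_l)/|q_j-q_l|$. There is a ball $B(a^\circ,2r_2)\subset\Omega$ on which the support is $I\cup\{j\}$ when $\langle n,a\rangle>0$ and $I\cup\{l\}$ when $\langle n,a\rangle<0$. For small $r_2$, portfolios on opposite sides are at distance at least $c$.

Require $\sigma_0\le r_2/4$, and assume $\nu>0$. Since $\langle n,a^\circ\rangle=0$, the slab

$$\{m\in B(a^\circ,r_2):\ |\langle n,m+(p+q)/2\rangle|\le\nu/4\}$$

has probability at least $c\nu$. On it, $a$ and $a'$ lie on opposite sides of $n^\perp$. Both are at least $\nu/4$ away from that hyperplane and from the boundary of $B(a^\circ,2r_2)$. This proves (iii). □

### A.4 Proof of Theorem 3.2

*Proof.* Let $\chi_\theta$ be the weight in (7) for the pair $(\theta^*,\theta)$. Define

$$v_\theta=\chi_\theta(u_\theta-u_{\theta^*}),\quad f_\theta=\langle y,v_\theta\rangle,\quad L(\theta)=-\mathbb Pf_\theta,\quad\delta_\theta=|g_\theta(z)-g_{\theta^*}(z)|.$$

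Thus $L$ is the regret with the pointwise weight $\chi_\theta$, and $0\le L\le2$. We apply Lemma 3.1 conditionally on $z$. All suprema below are bounded through measurable majorants.

**Step 1: population inequalities.** Pointwise regret is nonnegative. By (3) and Lemma 3.1(ii),

$$L(\theta)\ge\tfrac s2\,\mathbb E\big[|u_\theta-u_{\theta^*}|^2\,\mathbf 1\{H(a_\theta)=H(a_{\theta^*})\}\big]\ge c\,\mathbb E\delta_\theta^2.\tag{13}$$

Given $z$, the supports differ with probability at most $C\delta_\theta$. Together with (5), (13), and Jensen's inequality, this gives

$$\lambda R_\mu(u_\theta)\le L,\qquad R_\mu(u_\theta)\le L+C\,\mathbb E\delta_\theta^{1+\beta}\le CL^{(1+\beta)/2},\qquad\mathbb E|v_\theta|^2\le C\big(L+\lambda^2\sqrt L\big).\tag{14}$$

By Jensen's inequality again, it suffices to prove $\mathbb E L(\widehat\theta_\lambda)\le C\psi$.

**Step 2: the basic inequality.** Let

$$Z=\sup_\theta\big\{|(\mathbb P_T-\mathbb P)f_\theta|-\tfrac12L(\theta)\big\}.$$

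We have $\widehat\Gamma_\lambda(\theta^*,\theta)=\mathbb P_Tf_\theta=-\widehat\Gamma_\lambda(\theta,\theta^*)$. Consequently $M(\theta^*)\le Z$ and $M(\theta)\ge L(\theta)/2-Z$. Thus $L(\widehat\theta_\lambda)\le4Z+2/T$, and it remains to show $\mathbb EZ\le C\psi$.

**Step 3: discretization.** Consider a set of parameters on which $|v_\theta|\le b$. Take a $1/(\Lambda T)$-net of this set with $M_0$ points.

If $\theta$ lies within $1/(\Lambda T)$ of the net point $\theta'$, their forecasts differ by at most $1/T$. Their supports, and hence their weights $\chi$, agree unless $\varrho(a_{\theta'})\le1/T$. By (3),

$$|f_\theta-f_{\theta'}|\le F_{\theta'}:=|y|\Big(\frac1{sT}+2b\,\mathbf 1\{\varrho(a_{\theta'})\le1/T\}\Big).$$

The indicator has expectation at most $C/T$ by Lemma 3.1(i). Applying (11) gives

$$\Big\|\max_{\theta'}(\mathbb P_T+\mathbb P)F_{\theta'}\Big\|_{L^3}\le C\,\frac{1+b\log(2M_0)}T.\tag{15}$$

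**Step 4: the bound under Assumption 1.** Take $b=2$ and a net of $\Theta$ with $M_0\le(3\Lambda T)^d$. By (11), (14), and Young's inequality, with probability at least $1-e^{-t}$ every net point satisfies

$$|(\mathbb P_T-\mathbb P)f_\theta|\le C\sqrt{\eta\big(L+\lambda^2\sqrt L\big)}+C\eta\le\tfrac12L+C\big(\eta+\lambda^{4/3}\eta^{2/3}\big),$$

where $\eta=(\log(2M_0)+t)/T$. Passing from a net point $\theta'$ to a nearby parameter changes the expression defining $Z$ by at most $2(\mathbb P_T+\mathbb P)F_{\theta'}$. Integrating over $t$ and using (15) gives $\mathbb EZ\le C\psi$.

**Step 5: removing the logarithm under Assumption 2.** Now $\varepsilon=d/T$. For $0<r\le4$, let

$$Y(r)=\sup\{|(\mathbb P_T-\mathbb P)f_\theta|:\ \theta\in\Theta,\ |\theta-\theta^*|\le r\}.$$

On this set, $|v_\theta|\le\delta_\theta/s+2\lambda\le b:=\Lambda r/s+2\lambda$.

Take two parameters in the set and write $\delta=|g_\theta-g_{\theta'}|$. If their supports agree, then $|v_\theta-v_{\theta'}|\le\delta/s$. Given $z$, the supports differ with probability at most $C\delta$. Hölder's inequality therefore gives

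$$\mathbb E|v_\theta-v_{\theta'}|^2\le C\,\mathbb E\big[\delta^2+(\delta_\theta^2+\delta_{\theta'}^2+\lambda^2)\delta\big]\le C(r+\lambda^2)|\theta-\theta'|.$$

Let $J=\lceil\log_2(4\Lambda T)\rceil$. For $1\le j\le J$, choose an $r2^{-j}$-net of the set with log-cardinality at most $Cdj$. Level zero consists of $\theta^*$, for which $f_{\theta^*}=0$. Link each net point to a nearest point of the preceding level.

Apply (11) to the links at each level and (15) below level $J$. Minkowski's inequality yields

$$\|Y(r)\|_{L^3}\le C\sum_{j=1}^J\Big(\sqrt{j2^{-j}\varepsilon(r^2+\lambda^2r)}+bj\varepsilon\Big)+\frac CT.$$

The sample-size condition gives $\Lambda\varepsilon J^2\le C\sqrt\varepsilon$ and $\varepsilon J^2\le C\varepsilon^{3/4}$. Hence

$$\|Y(r)\|_{L^3}\le C\big(r\sqrt\varepsilon+\lambda\sqrt{r\varepsilon}+\lambda\varepsilon^{3/4}+\varepsilon\big).\tag{16}$$

Since $\varepsilon\le\psi$ and $\lambda\sqrt\varepsilon\le\psi^{3/4}$, the right side is at most $Cr\sqrt\psi$ whenever $r\ge\sqrt\psi$.

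Put $r_i=2^i\sqrt\psi$ for $i\ge0$, stopping at the first $r_i\ge2$. By (13) and Assumption 2, $L(\theta)\ge c|\theta-\theta^*|^2$. Using $(Y-t)_+\le Y^3/t^2$, we obtain

$$\mathbb EZ\le\mathbb EY(r_0)+\sum_{i\ge1}\mathbb E\big(Y(r_i)-c4^i\psi\big)_+\le C\psi\Big(1+\sum_{i\ge1}\frac{8^i}{16^i}\Big)\le C\psi.$$

This proves (8). For $\lambda=\varepsilon^{1/4}$ we have $\psi=2\varepsilon$, which gives the last assertion. □

### A.5 Proof of Theorem 3.3

*Proof.* The upper bound is Theorem 3.2. For the lower bound, let $r=\alpha\sqrt{d/T}\le1$ with a small constant $\alpha$, and let $t=r^{\max\{\beta,1/2\}}$. A volume comparison gives $4^d$ parameters of norm at most $r$ with pairwise distances at least $r/4$. For each of them, define

$$\tau_\theta=t\min\{1,\varrho(a_\theta)/r\},\qquad\mu_\theta=(1-\tau_\theta)a_\theta+\tau_\theta u_\theta.$$

**Membership in $\mathcal M_\beta$.** Proposition 2.1(ii) gives $\mu_\theta\in K(u_\theta)$. For any $\theta'\in\Theta$, write $\delta=|g_\theta-g_{\theta'}|\le1$. By (6),

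$$\langle\mu_\theta,u_\theta-u_{\theta'}\rangle\le2\delta+\tfrac12\tau_\theta|u_\theta-u_{\theta'}|^2.$$

If the supports agree, the last term is at most $\delta/s$. If they differ, then $\tau_\theta\le\varrho(a_\theta)^\beta\le\delta^\beta$, so it is at most $2\delta^\beta$. In both cases, (5) holds because $s\le1/5$.

**The markets are statistically close.** Take two of the chosen parameters. By Lemma 3.1(i), outside an event of probability $Cr$ their supports agree and $\tau_\theta=\tau_{\theta'}=t$. There, $|\mu_\theta-\mu_{\theta'}|\le C\delta$. On the exceptional event, $|\mu_\theta-\mu_{\theta'}|\le\delta+4t$. Since $t^2\le r$, the Kullback–Leibler divergence of the sample distributions is

$$\tfrac T2\,\mathbb E|\mu_\theta-\mu_{\theta'}|^2\le CT(r^2+t^2r)\le C\alpha^2d.$$

Choose $\alpha$ so that this is at most $\frac14\log4^d$. By Fano's inequality, every estimator of the parameter has average error probability at least $1-\frac14-\frac{\log2}{\log4^d}\ge\frac14$.

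**No policy does well in two markets.** Let $\nu=|\langle n,g_\theta-g_{\theta'}\rangle|$. Proposition 2.1(ii) and Lemma 3.1(iii) give, for every policy $\pi$,

$$R_{\mu_\theta}(\pi)+R_{\mu_{\theta'}}(\pi)\ge\tfrac14\,\mathbb E\big[\min\{\tau_\theta,\tau_{\theta'}\}|u_\theta-u_{\theta'}|^2\big]\ge ct\,\mathbb E\big[\nu\min\{1,\nu/(4r)\}\big].$$

Assumption 2 gives $\mathbb E\nu\ge r/(4\kappa)$, so $\mathbb E[\nu\,\mathbf 1\{\nu\ge r/(8\kappa)\}]\ge r/(8\kappa)$. The sum of regrets is therefore at least $ctr$.

Given a learner, estimate the parameter by the market in which its policy has the least regret. Whenever this estimate is wrong, the true regret is at least $ctr/2$. Thus $\mathfrak R_T(\mathcal M_\beta)\ge ctr/8$, which proves (9). □

### A.6 Proof of Theorem 4.1

*Proof.* **(i)** Use the notation of Appendix A.4 with $\lambda=1$, $\theta^*=0$, and $\varepsilon=d/T$. Taking $C_0$ large makes $\varepsilon$ smaller than any constant required below. Equations (3), (6), and (13), together with Lemma 3.1 and Assumption 2, give

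$$c|\theta|^2\le R_\mu(u_\theta)\le C|\theta|^2,\qquad c|\theta-\theta'|\le\mathbb E|u_\theta-u_{\theta'}|^2\le C|\theta-\theta'|.\tag{17}$$

Let $r=\alpha\varepsilon^{1/3}$. Choose $4^d$ parameters $\theta_i$ of norm at most $r$ with pairwise distances at least $r/4$. By (10) and (17), with probability at least $1/2$ the contexts satisfy, for all $i\ne j$,

$$\mathbb P_T|u_{\theta_i}-u_{\theta_j}|^2\ge cr,\qquad\mathbb P_T|u_{\theta_i}-u_0|^2\le Cr,\qquad\mathbb P_T\langle\mu,u_0-u_{\theta_i}\rangle\le Cr^2.$$

These constants do not depend on $\alpha$, provided $\varepsilon$ is small enough in terms of $\alpha$.

Condition on such contexts, and put $G=\max\{0,\max_i\mathbb P_T\langle\xi,u_{\theta_i}-u_0\rangle\}$. Sudakov's inequality states that $M$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $\varsigma$ have expected maximum at least $c\varsigma\sqrt{\log M}$ (Boucheron et al., 2013, Chapter 13). Thus $\mathbb EG\ge c\sqrt{r\varepsilon}$. A Gaussian union bound gives $\mathbb EG^2\le Cr\varepsilon$.

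By the Paley–Zygmund inequality, with unconditional probability at least a constant $c_1>0$,

$$\sup_\theta\mathbb P_Tf_\theta\ge c\sqrt{r\varepsilon}-Cr^2=(c\sqrt\alpha-C\alpha^2)\,\varepsilon^{2/3}.$$

Fix $\alpha$ small enough that the last coefficient is positive, and call that coefficient $3c_2$.

Since $\mathbb Pf_\theta\le0$, we have $\mathbb P_Tf_\theta\le Y(\alpha'\varepsilon^{1/3})$ whenever $|\theta|\le\alpha'\varepsilon^{1/3}$. For $\alpha'\le1$, (16) gives

$$\mathbb EY(\alpha'\varepsilon^{1/3})\le C\big(\sqrt{\alpha'}\,\varepsilon^{2/3}+\varepsilon^{3/4}\big).$$

For small $\alpha'$ and $\varepsilon$, Markov's inequality bounds this supremum by $c_2\varepsilon^{2/3}$ outside an event of probability $c_1/2$. Also $1/T\le c_2\varepsilon^{2/3}$. With probability at least $c_1/2$, every $1/T$-approximate maximizer therefore has $|\theta|>\alpha'\varepsilon^{1/3}$. Equation (17) proves (i).

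**(ii)** Fix a small $\theta_1\ne0$, and put

$$h=g_{\theta_1}-g_0,\qquad\gamma=1+\tfrac s2\operatorname{sign}(a_0^\top Wh),\qquad\mu=\gamma a_0.$$

Since $|a_0|\le1-s/2$ and $S^*(a_0)\ge3s/2$, we have $\mu\in K(u_0)$. Hence $\mu\in\mathcal M_1$ by (6).

Let $Q$ be the population least-squares criterion. Given $z$, the anchor has bounded density and bounded support, so $\mathbb E[|a_0^\top Wh|\mid z]\ge c|h|$. Here constants may also depend on $W$. Consequently,

$$Q(\theta_1)-Q(0)=\mathbb E[h^\top Wh]-s\,\mathbb E|a_0^\top Wh|\le C|\theta_1|^2-c|\theta_1|<0.$$

By continuity, $Q$ exceeds $Q(\theta_1)$ by a fixed amount on a neighborhood of zero. The empirical criterion converges uniformly to $Q$, because $\Theta$ is compact and the loss has an integrable Lipschitz constant. Its minimizer lies outside that neighborhood with probability tending to one. Finally, (13) with $\lambda=1$ gives $R_\mu(u_\theta)\ge c|\theta|^2$, which proves (ii). □

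### A.7 An identifiable correction class

Let $z$ be uniform on $\{-1,1\}^{N\times d}$. Set $g_\theta(z)=\sigma\Sigma^{-1/2}\tanh(z\theta)$, with $\sigma>0$ small enough that $|g_\theta|\le\sigma_0$. In return units, this is the asset-wise correction $\sigma\tanh(z\theta)$. We may take $\Lambda=O(\sqrt d)$, and Khintchine's inequality gives the upper inequality in Assumption 2.

For one row $z_i$, the Paley–Zygmund inequality gives $|\langle z_i,\theta-\theta'\rangle|\ge|\theta-\theta'|/2$ with probability at least $3/16$. By Chebyshev's inequality, both $\langle z_i,\theta\rangle$ and $\langle z_i,\theta'\rangle$ lie in $[-5,5]$ except with probability $2/25$. The derivative of $\tanh$ is bounded below on this interval. Hence $\Delta_i=\tanh\langle z_i,\theta\rangle-\tanh\langle z_i,\theta'\rangle$ satisfies $\mathbb E|\Delta_i|\ge c|\theta-\theta'|$.

The $\Delta_i$ are independent and centered. Jensen's inequality gives $\mathbb E|\sum_ih_i\Delta_i|\ge\max_i|h_i|\,\mathbb E|\Delta_1|$ for every vector $h$. Taking $h=\sigma\Sigma^{-1/2}e$ proves the lower inequality in Assumption 2, with $\kappa$ independent of $d$.
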